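# A Fixed Order Observer for Monocular Visual Inertial Odometry Without Bearing Derivatives or Feature Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a fixed order observer for monocular visual-inertial odometry (VIO) needs neither bearing derivatives nor feature tracking. The image enters through two sums over unlabelled bearings, formed about the estimated direction of travel. We assume a static scene, a bias-free inertial measurement unit (IMU) at the optical centre, bounded speed, ranges bounded away from zero, and the excitation condition of existing flow-based observers. With gains chosen from these bounds, a nine-dimensional observer for velocity and gravity is uniformly globally exponentially stable. The scene may be a continuum with bounded bearing density, or, with one additional switching threshold, a finite set of any size. For a fixed continuum that stays fully in view, and bounded IMU signals, two independent random bearings per frame suffice, so no point is ever seen twice. The mean-square error after the transient is then $O(h\log(1/h))$, where $h$ is the frame interval. On the corresponding logarithmic horizon this is optimal up to logarithmic factors.

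## I. Introduction

VIO corrects an inertial navigation solution with images of an unknown scene. Filters such as those of [1], [2] do so through constraints between several views of the same point. They rely on a front end that finds this point again in each image.

Observers with non-local guarantees follow two routes. The first keeps three states per labelled landmark, as in [3] and the first scheme of [4]. The second eliminates the landmarks through the differential epipolar constraint. Bouazza et al. [5] extract the direction of travel from optical flow. Abi et al. [4] insert the flow constraints directly into a six-dimensional Riccati observer, which is uniformly globally exponentially stable (UGES) under a persistent excitation condition. In [6], this condition is shown to be necessary and sufficient for uniform observability of the flow-based model.

The second route needs the derivative of every bearing. The authors of [4] identify this as the cost of their order reduction, and report that it is hard to meet under pixel noise. Indeed, a difference quotient turns a bearing error $\sigma$ into a flow error of order $\sigma/h$. It also requires each feature to be stored and matched. This raises the question of whether the cost is unavoidable.

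Motion estimation without correspondences has a long history. There are direct methods based on brightness derivatives [7], and two-view methods based on histograms, Radon transforms or Fourier transforms [8]–[10]. Consistency conditions on epipolar planes are also used in tomography [11]. Recursive visual-inertial estimators using image moments [12] or photometric feedback [13] have been developed for planar scenes. To our knowledge, none of these gives a fixed order observer with global convergence for unknown, arbitrary depths.

We show that the cost can be avoided. Throughout, the scene is static, the IMU is at the optical centre, the speed is bounded, the ranges are bounded away from zero, and the excitation condition of [4] holds.

1. With exact measurements and known bounds, a nine-dimensional observer is UGES (Theorem 1). It uses no derivative, no label and no per-landmark memory. It applies to continua with bounded bearing density and, with one switching threshold, to finite scenes of any size. Changes of the visible scene are allowed at known instants. A sixteen-state version converges exponentially without knowing the bounds (Corollary 1).
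2. For a fixed, fully visible continuum and bounded IMU signals, the same gains work with two fresh random bearings per frame (Theorem 2). Correspondences and optical flow do not exist for such data. The mean-square error settles at $O(h\log(1/h))$, which is optimal up to logarithmic factors on a logarithmic horizon (Proposition 2).

The idea is to give the epipolar constraint an integrating factor. The distance from a landmark to the *estimated* line of travel is a convex function of the landmark's relative position, and its gradient depends only on the bearing. The unknown part of the rate of change of this gradient is a positive semidefinite matrix times the velocity error. Such terms can be summed over the image without cancellation, and the sum can be used without differentiating it.

The body-frame gravity state and the excitation condition come from [4], [5]. Adding a function of the output to an observer state to avoid a derivative is the device of [14]. Positivity of the interaction matrix of a sum of bearings was used for visual servoing in [15]. The new ingredient is a sum whose interaction matrix annihilates the current velocity estimate.

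## II. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, $\mathbb S^2$ for the unit sphere, and $x^\times y=x\times y$. Let $\bar u=u/\|u\|$ and $\operatorname{sat}(u)=u/\max(1,\|u\|)$. For probability measures on $\mathbb S^2$, $W_\infty(m,m')\le s$ means that there are random vectors $b\sim m$ and $b'\sim m'$ with $\|b-b'\|\le s$ almost surely. The letters $c,C$ denote positive constants that may change between lines.

### A. The epipolar kernel

For $u\times y\neq0$, define

$$
n=\frac{u\times y}{\|u\times y\|},\qquad \varphi=\frac{\|u\|}{1+\|u\|^3},\qquad F(y,u)=\varphi\,n\times u. \tag{1}
$$

Here $n\times u$ is the gradient of $\|u\times y\|$ with respect to $y$. Differentiating $n$ gives

$$
dn=\frac{(n^\top dy)\,u\times n+(n^\top du)\,n\times y}{\|u\times y\|}.
$$

Consequently,

$$
\partial_yF=\frac{\varphi\|u\|^2}{\|u\times y\|}\,nn^\top, \tag{2}
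$$

$$
K(y,u):=\partial_uF=\frac{1-2\|u\|^3}{(1+\|u\|^3)^2}(n\times u)\bar u^\top+\varphi\Big(n^\times-\frac{u^\top y}{\|u\times y\|}nn^\top\Big). \tag{3}
$$

Set $F=0$ and $K=0$ when $u\times y=0$. Both kernels are equivariant under rotations and depend on $y$ only through $y/\|y\|$. For a unit vector $b$, let $K_s(b,u)$ equal $K(b,u)$ if $u\ne0$ and $\|\bar u\times b\|\ge s$, and zero otherwise.

**Lemma 1.** Let $m,m'$ be probability measures on $\mathbb S^2$, and let $m$ have density at most $D$ with respect to area. The constants $C$ below depend only on $D$.

(a) If $W_\infty(m,m')\le s\le1/8$, then for every $u$ one has $\|F\|\le1$, $\|K_s\|\le4/s$, and

$$
\Big\|\int F\,dm'-\int F\,dm\Big\|+\Big\|\int K_s\,dm'-\int K\,dm\Big\|\le Cs\log\frac1s,\qquad \int\|K_s\|^2dm'\le C\log\frac1s .
$$

(b) The integrals $\int F(b,u)\,dm$ and $\int K(b,u)\,dm$ are bounded by $C$. If $m'$ also has density at most $D$, replacing $(m,u)$ by $(m',u')$ changes them by at most $C(W_\infty(m,m')+\|u-u'\|)^{1/2}$.

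*Proof.* See Appendix A.

## III. Problem Formulation

### A. System dynamics

The body frame coincides with the camera frame. Let $R\in SO(3)$ be its attitude, $p$ its inertial position, $v$ its body-frame velocity, and $\eta=R^\top g$ the body-frame gravity. Then

$$
\dot R=R\omega^\times,\quad \dot p=Rv,\quad \dot v=-\omega^\times v+\eta+a,\quad \dot\eta=-\omega^\times\eta. \tag{4}
$$

The IMU signals $\omega$ and $a$ are continuous. A lever arm $p_c$ can be accommodated if $\dot\omega$ is available, by adding $\dot\omega^\times p_c+(\omega^\times)^2p_c$ to $a$.

### B. Monocular bearing measurements

The visible scene is an unknown measure $\nu_t$ on $\mathbb R^3$. It is piecewise constant in time, with finitely many changes on bounded intervals. The instants of change are known. A scene point $x$ has range $l=\|x-p\|$ and bearing $b=R^\top(x-p)/l$.

The camera provides only the image $m_t$ of $\nu_t$ under $x\mapsto b$. We consider two kinds of scene.

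* **Finite scenes.** At most $N$ landmarks are visible, each of mass $1/N$. The measurement is the unordered list of their bearings.
* **Diffuse scenes.** The measure $\nu_t$ is a probability measure, and $m_t$ has density at most $D$. An example is the wall of a convex room seen by an omnidirectional camera.

**Assumption 1.** One has $\|v\|\le\bar v$, and $l\ge\underline l>0$ on the visible scene.

We choose the units of length and time so that $\bar v=\underline l=1$. The mixed-bearing matrix

$$
M(t)=\int\frac{(b\times v)(b\times v)^\top}{l^2}\,d\nu_t
$$

then satisfies $0\preceq M\preceq I$.

**Assumption 2.** There are $\delta>0$ and $\mu\in(0,1]$ such that

$$
\frac1\delta\int_t^{t+\delta}RMR^\top d\tau\succeq\mu I\qquad\text{for all }t\ge0. \tag{5}
$$

For finite scenes, (5) is the condition of [4, Proposition 1] with equal weights. The matrix $M$ is used only in the analysis.

## IV. Monocular pooled bearings VIO

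### A. Global estimation of the body-frame velocity and gravity

Let $\hat v,\hat\eta$ be the estimates, with errors $\tilde v=v-\hat v$ and $\tilde\eta=\eta-\hat\eta$. The image is pooled into

$$
\Phi=\int_{\mathcal A}F(b,\hat v)\,dm_t\in\mathbb R^3,\qquad \Gamma=\int_{\mathcal A}K(b,\hat v)\,dm_t\in\mathbb R^{3\times3}, \tag{6}
$$

where $\mathcal A$ is the set of *active* points.

In a diffuse scene every point is active. In a finite scene we omit points near the estimated line of travel. Let $r=\sqrt{\mu/8}$. A point is active when $\|\hat v\times b\|>\varrho$, where $\varrho\in[r,2r]$ is a piecewise constant threshold.

An *event* occurs when the scene changes or when one of the numbers $\|\hat v\times b\|$ reaches $\varrho$. Initially and at each event, these numbers divide $[r,2r]$ into subintervals, and $\varrho$ is set to the midpoint of a longest one. This rule uses only the current unlabelled image.

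The observer has the state $(\hat v,\hat\eta,\chi)\in\mathbb R^9$:

$$
\begin{aligned}
z&=\chi-k\Phi,\qquad \alpha=\hat\eta+a+z,\qquad d=\operatorname{sat}(\hat v)-\hat v,\\
\dot{\hat v}&=-\omega^\times\hat v+\alpha,\\
\dot{\hat\eta}&=-\omega^\times\hat\eta+\lambda z,\\
\dot\chi&=-\omega^\times\chi-z+k(\Gamma\alpha+d).
\end{aligned} \tag{7}
$$

At an event we set $\chi^+=\chi+k(\Phi^+-\Phi^-)$, which keeps $z$ continuous. Put $L=1+1/r$ for finite scenes and $L=1+2\pi^2D$ for diffuse scenes. The gains are

$$
0<k\le\min\Big\{\frac1{4L},\frac{\mu}{\delta^2}\Big\},\qquad \lambda=\frac{k\mu}{180}. \tag{8}
$$

The next lemma explains why no derivative is needed.

**Lemma 2.** Let Assumption 1 hold, and let $\hat v$ be locally Lipschitz on an interval where the scene and the active set are constant. In the finite case, suppose that $\|\hat v\times b\|\ge r$ for active points and $\|\hat v\times b\|\le2r$ for the others. Then $\Phi$ is locally Lipschitz and, almost everywhere,

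$$
\dot\Phi=-\omega^\times\Phi-H\tilde v+\Gamma(\dot{\hat v}+\omega^\times\hat v),\qquad
H=\frac{\|\hat v\|^3}{1+\|\hat v\|^3}\int_{\mathcal A}\frac{nn^\top}{l\,\|\hat v\times b\|}\,d\nu_t. \tag{9}
$$

Here $n$ is evaluated at $(b,\hat v)$, and $H=0$ if $\hat v=0$. Moreover, $w:=H\tilde v+d$ satisfies

$$
\|w\|^2\le L\,\tilde v^\top w,\qquad \tilde v^\top w\ge\tfrac19\,\tilde v^\top\big(M-\tfrac\mu2I\big)\tilde v. \tag{10}
$$

*Proof.* See Appendix B.

From (4), (7) and (9), the error dynamics are

$$
\dot{\tilde v}=-\omega^\times\tilde v+\tilde\eta-z,\qquad
\dot{\tilde\eta}=-\omega^\times\tilde\eta-\lambda z,\qquad
\dot z=-\omega^\times z-z+kw. \tag{11}
$$

Thus $z$ is a filtered copy of $kw$, although $w$ depends on the unknown ranges and is never computed. Let $X=(\tilde v,\tilde\eta/\lambda,z)$.

**Theorem 1.** Consider a finite or diffuse scene under Assumptions 1 and 2, with exact measurements and the gains (8). From every initial state, the observer has a solution on $[0,\infty)$ and its events do not accumulate. Every solution satisfies

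$$
\|X(t)\|\le7e^{-\lambda(t-t_0)/2}\|X(t_0)\|,\qquad t\ge t_0\ge0. \tag{12}
$$

*Proof.* See Appendix C.

For given $\delta$ and $\mu$, neither the gains nor (12) depend on the number of landmarks or on their separation in the image.

**Remark 1.** The singularity of $F$, and its dependence on the estimate, are forced in a construction of this kind. Let $u\neq0$, and let $f(y)$ be any bearing kernel that is $C^1$ off the line $\mathbb Ru$. Its range-dependent rate vanishes at zero error, for every one-point scene, exactly when $\partial_yf(y)\,u=0$. Then $f(y+su)=f(y)$ for all $s$. If $f$ is continuous at the bearing $\bar u$, letting $s\to\infty$ shows that $f$ is constant. A smooth kernel that works for all $u$ is therefore constant too.

### B. Estimation without known bounds

Unlike the Riccati gain of [4], the gains (8) depend on the constants in the assumptions. A switching scheme in the manner of [16] removes this dependence, without a uniform transient bound.

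**Corollary 1.** Consider the scenes and measurements of Theorem 1, with $\bar v,\underline l,\delta,\mu$ and $D$ unknown. There is a switched observer with sixteen scalar states, using only the IMU and the current unlabelled image, for which $\tilde v$ and $\tilde\eta$ converge exponentially to zero.

*Proof.* See Appendix D.

### C. Pose estimation

Integrate $\dot{\hat R}=\hat R\omega^\times$ and $\dot{\hat p}=\hat R\hat v$. Then $Q=R\hat R^\top$ is constant and $\frac d{dt}(p-Q\hat p)=R\tilde v$. Under Theorem 1, $p-Q\hat p$ converges exponentially to a constant, and $\hat R\hat\eta$ converges exponentially to $Q^\top g$. The pose is therefore recovered up to a constant translation and a constant rotation about gravity.

## V. Pooled bearings VIO with noisy and sampled measurements

In this section $\omega$ and $a$ are bounded, Assumptions 1 and 2 hold, and the gains satisfy (8). The error $X$ is still defined with $z=\chi-k\Phi$, where $\Phi$ is computed from the exact bearings. Constants depend only on $\delta,\mu,k,\|g\|$, the bounds on $\omega$ and $a$, and, for diffuse scenes, $D$.

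### A. Finite scenes

**Proposition 1.** Run the observer on measured bearings that are continuous in time and within $\sigma$ of the true ones. Replace the threshold rule by any piecewise constant choice of active set with the following properties:

* it contains every visible landmark with $\|\hat v\times b\|>2r$;
* the true and measured bearings of its members satisfy $\|\hat v\times b\|\ge r$;
* it has at most $\Lambda N$ entries and exits in any unit time interval.

Reset $\chi$ as before whenever the active set changes. There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$,

$$
\|X(t)\|\le7e^{-\lambda t/4}\|X(0)\|+C(1+\Lambda)\sigma .
$$

*Proof.* See Appendix E.

The noise need not be differentiable, and only its amplitude enters the bound. The three properties are assumptions on the front end.

### B. Diffuse scenes and random bearings

For a finite scene observed continuously, a different algorithm could recover labels by continuity. We now consider data for which there are no labels to recover.

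Let the scene be diffuse and constant in time, and let $0<h\le\sigma\le1/8$. The frame at $t_j=jh$ supplies two random probability measures $m_j^1,m_j^2$ on $\mathbb S^2$.

**Assumption 3.** Given the past, $m_j^1$ and $m_j^2$ are independent, and the conditional mean of each is within $W_\infty$ distance $\sigma$ of $m_{t_j}$. The IMU readings differ from $\omega$ and $a$ by at most $\sigma$.

The main example is a frame containing just two bearings, of points drawn independently from $\nu$. Each is measured with an independent error of at most $\sigma$. Almost surely no point is drawn twice. The assumption also covers a deterministic point cloud within distance $\sigma$ of $m_{t_j}$, used for both measures, even if its errors exceed the spacing of its points.

On $[t_j,t_{j+1})$, run (7) with the IMU readings and with $\Phi,\Gamma$ replaced by the held values

$$
\Phi_j=\int F(b,\hat v(t_j))\,dm_j^1,\qquad \Gamma_j=\int K_\sigma(b,\hat v(t_j))\,dm_j^2. \tag{13}
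$$

Before computing (13), reset the observer state to zero if

$$
\|(\hat v,\hat\eta/\lambda,\chi)\|>8B,\qquad B=2+\|g\|/\lambda. \tag{14}
$$

**Theorem 2.** For a fixed diffuse scene under Assumptions 1–3, with bounded $\omega$ and $a$, the sampled observer satisfies, for every initial state and all $t\ge0$,

$$
\mathbb E\|X(t)\|^2\le C\Big(e^{-\lambda t/2}+h\log\frac1\sigma+\sigma^2\log^2\frac1\sigma\Big). \tag{15}
$$

The gains and the constant $C$ do not depend on $h$ or $\sigma$.

*Proof.* See Appendix F.

No term in (15) grows as the frame rate increases. With exact random bearings and an exact IMU, take $\sigma=h$. The mean-square error is then $O(h\log(1/h))$ for all $t\ge T_h:=(2/\lambda)\log(1/h)$.

**Proposition 2.** There are $D,\delta,\mu,c>0$ with the following property. Let $0<h\le1\le T$, and consider any estimator of $v(T)$ that uses the exact IMU signals and two independent exact bearings per frame on $[0,T]$. Its mean-square error is at least $ch/T^3$ for some motion and fixed diffuse scene satisfying Assumptions 1 and 2 with these constants, with $\omega=0$ and $\|a\|\le\|g\|+1$.

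*Proof.* See Appendix G.

On this class, the worst-case error of the observer at time $T_h$ is thus within a factor $O(\log^4(1/h))$ of that of any estimator, including one with unlimited memory.

## VI. Conclusion

Under the excitation condition of [4], with bounded speed and ranges bounded away from zero, a fixed order VIO observer can converge globally and exponentially without bearing derivatives or feature tracking. For a fixed diffuse scene in full view, it can estimate velocity and gravity without seeing any point twice.

Several limitations remain. The explicit gains are conservative, and no numerical evaluation is reported. IMU biases are not estimated; Theorem 2 treats them only as bounded errors. Finite scenes may enter and leave the field of view, but the diffuse results do not cover gradual occlusion or a continuous flux through the image boundary.

## Appendix

### A. Proof of Lemma 1

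The case $u=0$ of (a) is trivial. For $u\ne0$, put $\vartheta(y)=\|\bar u\times y\|$. For $\|y\|\le1$ with $\vartheta(y)>0$, equations (1)–(3) give

$$
\|F\|\le1,\qquad \|\partial_yF\|\le\frac1\vartheta,\qquad \|K\|\le\frac4\vartheta,\qquad \|\partial_yK\|\le\frac C{\vartheta^2}.
$$

Integration in spherical coordinates gives $\int\vartheta^{-1}dm\le2\pi^2D$, and

$$
m\{\vartheta\le4s\}\le Cs^2,\qquad \int_{\vartheta\le4s}\frac{dm}{\vartheta}\le Cs,\qquad \int_{\vartheta>4s}\frac{dm}{\vartheta^2}\le C\log\frac1s .
$$

Couple $b\sim m$ and $b'\sim m'$ with $\|b-b'\|\le s$. The set $\{\vartheta(b)\le4s\}$ contributes at most $Cs$ to the differences in (a), and at most $C$ to the second moment. On its complement, $\vartheta\ge\frac34\vartheta(b)$ along the segment from $b$ to $b'$. There the truncation is inactive, the differences are at most $Cs/\vartheta(b)^2$, and $\|K_s(b',u)\|^2\le C/\vartheta(b)^2$. Integrating proves (a).

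For (b), boundedness follows from $\int\vartheta^{-1}dm\le2\pi^2D$. If $m'$ has density at most $D$, removing the truncation costs $Cs$. This proves (b) for $u=u'$, since $s\log(1/s)\le C\sqrt s$; boundedness covers $s>1/8$.

Each kernel is a sum of products of a function of $(b,\bar u)$ and a scalar function of $\|u\|$. The former obey the estimates above, up to constants. The latter are bounded, Lipschitz and zero at the origin. By equivariance, changing $\bar u$ to $\bar u'$ amounts to rotating the bearings and the result by a rotation within $\|\bar u-\bar u'\|$ of the identity. The inequality $\min(\|u\|,\|u'\|)\,\|\bar u-\bar u'\|\le\|u-u'\|$ now gives (b). ∎

### B. Proof of Lemma 2

For one point, equivariance gives $RF(b,\hat v)=F(x-p,R\hat v)$. Differentiate using (2), (3) and $\dot p=Rv$. Since $n^\top\hat v=0$, we have $n^\top v=n^\top\tilde v$. Summing over active points proves (9) for finite scenes.

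For diffuse scenes, first take a compact interval $J$ on which $\hat v\neq0$, and let $\vartheta=\|\hat v\times b\|/\|\hat v\|$. By Tonelli's theorem,

$$
\int\!\!\int_J\vartheta^{-1}\,dt\,d\nu\le2\pi^2D|J|.
$$

Thus $1/\vartheta$ is integrable on $J$ for $\nu$-almost every point. As $\vartheta$ is Lipschitz in time, it has no zero on $J$ for such a point. The chain rule applies with a derivative bounded by $C/\vartheta$, and Fubini's theorem gives (9) on $J$.

The resulting bound on $\dot\Phi$ does not depend on $\inf_J\|\hat v\|$. Since $\|\Phi\|\le\|\hat v\|^2$, the function $\Phi$ is Lipschitz across the zeros of $\hat v$ and has derivative zero there. This agrees with (9).

In both cases $0\preceq H\preceq(L-1)I$. Also, $\|v\|\le1$ implies $\tilde v^\top d\ge\|d\|^2$. By the Cauchy–Schwarz inequality,

$$
\|w\|^2\le L\big(\tilde v^\top H\tilde v+\|d\|^2\big)\le L\,\tilde v^\top w .
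$$

For the second inequality in (10), the key identity is

$$
(\hat v\times b)^\top\tilde v=(v\times b)^\top\tilde v .
$$

Using $\|\hat v\times b\|\le\|\hat v\|$ and $l\ge1$, we obtain

$$
\tilde v^\top H\tilde v\ge\frac1{1+\|\hat v\|^3}\int_{\mathcal A}\frac{((v\times b)^\top\tilde v)^2}{l^2}\,d\nu_t
\ge\frac{\tilde v^\top M\tilde v-4r^2\|\tilde v\|^2}{1+\|\hat v\|^3}. \tag{16}
$$

The last step applies the same identity to the inactive points. As $4r^2=\mu/2$ and $H\succeq0$, this proves the claim when $\|\hat v\|\le2$. When $\|\hat v\|>2$,

$$
\tilde v^\top w\ge\|d\|^2=(\|\hat v\|-1)^2\ge\tfrac19\|\tilde v\|^2\ge\tfrac19\tilde v^\top M\tilde v. \qquad ∎
$$

### C. Proof of Theorem 1

Let $e=R\tilde v$, $\theta=R\tilde\eta/\lambda$, $\zeta=Rz$ and $\bar w=Rw$. Then (11) becomes

$$
\dot e=\lambda\theta-\zeta,\qquad \dot\theta=-\zeta,\qquad \dot\zeta=-\zeta+k\bar w .
$$

Following the strictification method of [17], define

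$$
G=\tfrac19\big(RMR^\top-\tfrac\mu2I\big),\qquad \Xi(t)=\frac1\delta\int_t^{t+\delta}(t+\delta-\tau)\,G(\tau)\,d\tau .
$$

Then $\|\Xi\|\le\delta/18$, and (5) gives $\dot\Xi\succeq\frac\mu{18}I-G$. Consider

$$
V=\|e-\zeta\|^2+\|\zeta\|^2+\|\theta-e\|^2-k\,e^\top\Xi e .
$$

By (8), $k\delta\le1/2$, so the last term has modulus at most $\|e\|^2/36$. The form $\|e-\zeta\|^2+\|\zeta\|^2$ has eigenvalues $(3\pm\sqrt5)/2$. Hence

$$
\tfrac13\big(\|e\|^2+\|\zeta\|^2\big)\le V-\|\theta-e\|^2\le3\big(\|e\|^2+\|\zeta\|^2\big),
\qquad \tfrac19\|X\|^2\le V\le5\|X\|^2. \tag{17}
$$

By (10) and $4kL\le1$, we have $4k\zeta^\top\bar w\le\|\zeta\|^2+ke^\top\bar w$. Therefore

$$
\begin{aligned}
\tfrac d{dt}\big(\|e-\zeta\|^2+\|\zeta\|^2\big)&=2\lambda(e-\zeta)^\top\theta-2ke^\top\bar w+4k\zeta^\top\bar w-2\|\zeta\|^2\\
&\le2\lambda(\|e\|+\|\zeta\|)\|\theta\|-ke^\top\bar w-\|\zeta\|^2 .
\end{aligned}
$$

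Next,

$$
\tfrac d{dt}\|\theta-e\|^2=-\lambda\big(\|\theta-e\|^2+\|\theta\|^2-\|e\|^2\big).
$$

Finally, (10) gives $e^\top Ge\le e^\top\bar w$, and $k\mu/18=10\lambda$. Thus

$$
\tfrac d{dt}\big(-ke^\top\Xi e\big)\le ke^\top\bar w-10\lambda\|e\|^2+\tfrac{k\delta}9\|e\|\big(\lambda\|\theta\|+\|\zeta\|\big).
$$

Add these three relations. Since $k\delta\le1/2$, $k\delta^2\le\mu$ and $\lambda\le1/16$, the cross terms are covered by

$$
\begin{aligned}
\tfrac{k\delta}9\|e\|\|\zeta\|&\le2\lambda\|e\|^2+\tfrac12\|\zeta\|^2,\\
3\lambda\|e\|\|\theta\|&\le3\lambda\|e\|^2+\tfrac34\lambda\|\theta\|^2,\\
2\lambda\|\zeta\|\|\theta\|&\le\tfrac14\|\zeta\|^2+\tfrac14\lambda\|\theta\|^2 .
\end{aligned}
$$

We conclude that

$$
\dot V\le-4\lambda\|e\|^2-\tfrac14\|\zeta\|^2-\lambda\|\theta-e\|^2\le-\lambda V. \tag{18}
$$

The error $X$ is continuous at events, so (17) and (18) give (12) on the interval of existence. In particular, the observer state is bounded.

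Between events, the vector field is continuous. This is immediate for finite scenes and follows from Lemma 1(b) for diffuse scenes. Solutions therefore exist and can be continued.

In a finite scene, each number $\|\hat v\times b\|$ is at distance at least $r/(2N+2)$ from $\varrho$ just after an event. Between scene changes, these numbers have uniformly bounded rates on bounded time intervals. Hence events do not accumulate. ∎

### D. Proof of Corollary 1

Let design $j=1,2,\dots$ be the observer built for $\bar v=\delta=D=j$ and $\underline l=\mu=1/j$ in physical units. These bounds are valid for all large $j$, because (5) persists on every longer window with $\mu/2$ in place of $\mu$. Each design runs in its own normalized units and starts from the zero state at a time $\tau_j$.

Run also a second copy $\chi'$ of the last equation of (7), starting from zero. It uses the same $\hat v,\alpha,d$ and is not fed back. It has its own threshold and resets, with $r$ replaced by $r'=1/\lceil1+t-\tau_j\rceil$; changes of $r'$ count as events. By (9), its output satisfies

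$$
\dot z'=-\omega^\times z'-z'+kw',\qquad w'=H'\tilde v+d .
$$

Each design has solutions for all time even if its bounds are invalid, since the pooled quantities are locally bounded and the vector field has linear growth.

If the bounds of design $j$ are valid, then $\|w'\|\le(L+1/r')\|\tilde v\|$ and $\|d\|\le\|\tilde v\|$. Theorem 1 then yields

$$
\|z\|+\|z'\|+\|d\|\le C_je^{-\lambda_j(t-\tau_j)/4},
$$

with $C_j$ computable from $j$ and $\|g\|$. Switch to design $j+1$ when the left side reaches twice the right side. There are finitely many switches. The states are four vectors, two thresholds, an index and a clock.

In the last design, $z,z'$ and $d$ decay exponentially, whether or not its bounds are valid. In particular, $\hat v$ is bounded. Since $\dot\theta=-\zeta$, the vector $\theta$ converges exponentially. Its limit is zero because $\dot e=\lambda\theta-\zeta$ and $e$ is bounded. Thus $e$ converges exponentially to some $e_\infty$.

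Let $\zeta'=Rz'$, and let $\delta$ be the true excitation window. Integration by parts gives

$$
k\int_t^{t+\delta}\tilde v^\top w'\,d\tau=\big[e^\top\zeta'\big]_t^{t+\delta}+\int_t^{t+\delta}(e-\dot e)^\top\zeta'\,d\tau\longrightarrow0 .
$$

The argument for (16), with the true lower bound on the ranges, gives

$$
\tilde v^\top H'\tilde v\ge c\,\tilde v^\top M\tilde v-Cr'^2\|\tilde v\|^2 .
$$

As $d\to0$ and $r'\to0$, condition (5) forces $e_\infty=0$. ∎

### E. Proof of Proposition 1

Write $V=X^\top P(t)X$, where $\frac19I\preceq P\preceq5I$. The proof of (18) is pointwise in time and uses only (10). Thus, if a perturbation $\Delta$ is added to the equation for $\dot X$, then

$$
\dot V\le-\lambda V+2X^\top P\Delta. \tag{19}
$$

Let $\Delta_\Phi,\Delta_\Gamma$ be the errors in the pooled quantities, and let $\alpha^m$ be the value of $\alpha$ used by the observer. Equations (7) and (9) give

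$$
\Delta=k\,(\Delta_\Phi,\ \Delta_\Phi,\ \Delta_\Phi+\Delta_\Gamma\alpha^m). \tag{20}
$$

For an active point, the true and measured normals $n$ differ by at most $\|\hat v\|\sigma/r$. Since $\varphi\|\hat v\|\le1$ and $\varphi\|\hat v\|^2\le1$, equations (1) and (3) show that the error in $F$ is at most $\sigma/r$ and the error in $K$ is at most $C\sigma/r^2$. Hence $\|\Delta\|\le C\sigma(1+\|X\|)$. For small $\sigma$,

$$
\tfrac d{dt}\sqrt V\le-\tfrac\lambda4\sqrt V+C\sigma .
$$

At a reset, the errors of points that stay active cancel. Each entering or leaving point changes $z$ by at most $k\sigma/(rN)$. The jumps of $\sqrt V$ therefore total at most $C\Lambda\sigma$ per unit time. Integrating and using (17) proves the claim. ∎

### F. Proof of Theorem 2

The vector $X$ differs from $(-\hat v,-\hat\eta/\lambda,\chi)$ by at most $B$. When (14) holds, $V\ge49B^2/9$, whereas at the zero state $V\le5B^2$. So resets decrease $V$, and after the test the state is bounded by a constant at every frame time.

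Put $\ell_\sigma=\log(1/\sigma)$ and $\kappa_j=1+\|\Gamma_j\|$. Let $\mathbb E_j$ denote expectation given the past before frame $j$, and define

$$
\phi_j=\Phi_j-\Phi(t_j),\qquad \Theta_j=\Gamma_j-\Gamma(t_j).
$$

Lemma 1(a), applied to the conditional mean measures, and Jensen's inequality give

$$
h\kappa_j\le5,\qquad \mathbb E_j\kappa_j^2\le C\ell_\sigma,\qquad \|\mathbb E_j\phi_j\|+\|\mathbb E_j\Theta_j\|\le C\sigma\ell_\sigma. \tag{21}
$$

Fix $t\in[t_j,t_{j+1})$. The observer vector field has linear growth with coefficient $C\kappa_j$. By Grönwall's inequality and (21), the state stays bounded by a constant during the step. Consequently, $\hat v$ changes by at most $Ch$, and the full state changes by at most $Ch\kappa_j$.

Equation (20) holds with $\Delta_\Phi=\Phi_j-\Phi(t)$ and $\Delta_\Gamma=\Gamma_j-\Gamma(t)$, up to a term $O(\sigma)$ due to the IMU errors. In particular,

$$
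\|\Delta\|\le C\kappa_j,\qquad \|X(t)-X(t_j)\|\le Ch\kappa_j. \tag{22}
$$

The true bearings move at a bounded rate, so Lemma 1(b) gives

$$
\Delta_\Phi=\phi_j+O(\sqrt h),\qquad \Delta_\Gamma=\Theta_j+O(\sqrt h).
$$

Moreover,

$$
\alpha^m=\alpha_j+O(h\kappa_j+\sigma),\qquad \alpha_j:=\hat\eta(t_j)+a(t)+\chi(t_j)-k\Phi_j .
$$

The vector $\alpha_j$ is bounded and is conditionally independent of $\Theta_j$. Using $\|\Theta_j\|\le C\kappa_j$, (21) and $h\le\sigma$, we obtain

$$
\|\mathbb E_j\Delta\|\le C\big(\sqrt h+\sigma\ell_\sigma+\mathbb E_j[h\kappa_j^2+\sigma\kappa_j]\big)\le C\epsilon,\qquad \epsilon:=\sqrt h+\sigma\ell_\sigma .
$$

The matrix $P(t)$ is deterministic. Split $X(t)$ into $X(t_j)$ and the increment in (22). This gives

$$
\mathbb E[X^\top P\Delta]\le C\epsilon\,\mathbb E\|X(t_j)\|+Ch\ell_\sigma\le C\epsilon\sqrt{\mathbb EV(t)}+Ch\ell_\sigma .
$$

By (19) and Young's inequality, between frames,

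$$
\tfrac d{dt}\mathbb EV\le-\tfrac\lambda2\,\mathbb EV+C\big(h\ell_\sigma+\sigma^2\ell_\sigma^2\big).
$$

Since $V$ does not increase at frame times and $V(0)\le C$ after the first test, (15) follows. ∎

### G. Proof of Proposition 2

Let $\nu$ be uniform on the sphere of radius $3$ about the origin, and let $R=I$. For $0\le\beta\le1/(4T)$, consider

$$
p_\beta(t)=\big(\tfrac12\cos t,\ \tfrac12\sin t,\ \beta t\big),\qquad 0\le t\le T .
$$

After time $T$, continue the circular motion and bring the vertical velocity smoothly to zero within one time unit. This can be done with $\|p\|$, $\|v\|$ and $\|\ddot p\|$ all at most $1$. The IMU signals on $[0,T]$ do not depend on $\beta$.

The bearing density is a smooth positive function of $(p,b)$ on $\{\|p\|\le1\}\times\mathbb S^2$. Hence the scene is diffuse, and $M\succeq c(\|v\|^2I-vv^\top)$. For any unit vector $\xi$, the root mean square of $\|\xi\times v\|$ over a window of length $2\pi$ is at least $1/\sqrt8-1/4>0$. Thus (5) holds with fixed constants.

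By the same smoothness and positivity, the Kullback–Leibler divergence between one draw under $p_\beta$ and one under $p_0$ is at most $C\beta^2T^2$. There are at most $4T/h$ independent draws, so the total divergence is at most $C\beta^2T^3/h$.

Choose $\beta^2=c_0h/T^3$ with $c_0$ small. By Pinsker's inequality, the two laws of the data are within total variation distance $1/2$. The two values of $v(T)$ differ by $\beta$. Any estimator therefore has error at least $\beta/2$ with probability at least $1/4$ under one of the two motions. Its mean-square error under that motion is at least $\beta^2/16$. ∎
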